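# Compressed Tensor Factorization Far Below the Rank: A Johnson–Lindenstrauss Lemma for CP Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can one mode of an arbitrary tensor be compressed before its good rank-$r$ factorizations change? For matrices, at least $r$ dimensions must be kept. We show that for tensors, polylogarithmically many suffice. A random projection of this size preserves, up to a factor $1\pm\epsilon$, the approximation error of every rank-$r$ CP factorization whose two uncompressed factors are well conditioned. Nothing is assumed about the tensor, and the bound does not depend on its dimensions. If one of the two factors is orthonormal, $O(\epsilon^{-2}\log r)$ dimensions suffice, and this is optimal. When the factor in the compressed mode has $k$-sparse columns, we also show that factorizing and then running sparse recovery is stable under arbitrary noise with $O(k\log(en/k))$ measurements, whatever the rank.

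## 1 Introduction

Suppose that a tensor $T\in\mathbb R^{n\times m_1\times m_2}$ is observed only through a random projection $P\in\mathbb R^{d\times n}$ of its first mode. We would like a rank-$r$ Candecomp/Parafac (CP) approximation
$$T\approx[A,B,C]:=\sum_{j=1}^r a_j\otimes b_j\otimes c_j .$$
Sharan, Tai, Bailis and Valiant [1] study the Factorize-Recover approach to this problem: factorize the compressed tensor $PT$, keep $B$ and $C$, and obtain $A$ by sparse recovery. They prove that it succeeds when $T$ has rank exactly $r$, the columns of $A$ are random and $k$-sparse, $B$ and $C$ have full column rank, and $d=\Omega((r+k)\log n)$.

This bound is inherited from their theorem on matrices, where a projection below the rank destroys the factorization. For exactly low-rank tensors, smaller projections are known to preserve identifiability [2]. Data tensors, however, can be far from low rank. The EEG factorizations in [1] have relative error above $0.8$, and compression still preserves them well. Uniqueness theorems do not apply in this regime. What matters is whether compression creates spurious factorizations that fit $PT$ much better than they fit $T$.

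Since $B$ and $C$ are carried over unchanged from the compressed domain, the quantity to preserve is
$$\mathrm{cost}_T(B,C)=\min_A\|T-[A,B,C]\|_F^2 .$$
Treating the tensor as a matrix shows that $d=O(r/\epsilon^2)$ preserves all these costs up to $1\pm\epsilon$ [3]. This leads to our question: *for an arbitrary tensor, must the projection dimension be as large as the rank of the factorization?*

**Contributions.** We show that it can be exponentially smaller, provided that the full column rank assumption of [1] is made quantitative.

**Theorem 1 (informal).** *Let $T$ be any tensor. With high probability, a projection to $d=\mathrm{poly}(\log r,1/\epsilon)$ dimensions preserves $\mathrm{cost}_T(B,C)$ up to $1\pm\epsilon$, simultaneously for all $B$ and $C$ of bounded condition number. For orthonormal $B$, it suffices to take $d=O(\epsilon^{-2}\log r)$.*

The second statement contains the Johnson–Lindenstrauss lemma as the case of diagonal slices, so its dimension is optimal. The restriction on conditioning is necessary: once condition numbers polynomial in $r$ are allowed, $d>r$ is required (Proposition 1). Theorem 1 also holds for sparse binary measurements, at the price of further logarithmic factors (Proposition 2).

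Theorem 1 needs no sparsity, and it says nothing about recovering $A$. When $A$ is sparse, one step of its proof gives a guarantee for the whole pipeline.

**Theorem 2 (informal).** *Let $T=[A,B,C]+E$, where $A$ has $k$-sparse columns, $B$ and $C$ are well conditioned, and $E$ is arbitrary. From $d=O(k\log(en/k))$ measurements, Factorize-Recover with any near-optimal well-conditioned factorization reconstructs $T$ with error $O(\|E\|_F)$.*

As in [1], the factorization step is a black box. Our results transfer the guarantee of a solver from $PT$ to $T$, and do not supply the solver.

## 2 Related Work

To our knowledge, the best previous bound for preserving the cost of all factorizations is the $O(r/\epsilon^2)$ of Cohen et al. [3], even when $B$ and $C$ are both orthonormal. The relative-error tensor algorithms of Song, Woodruff and Zhong [4] use sketches of size at least $r$. The modewise embeddings of Iwen et al. [5] apply to a fixed set of rank-one tensors and depend polynomially on $r$.

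Random combinations of slices are a standard tool in tensor decomposition. The closest result is due to Kuleshov, Chaganty and Liang [6], who jointly diagonalize polylogarithmically many combinations. He and Kressner [7] analyze the use of two. Both works give perturbation bounds near an exactly decomposable tensor, to first order in the noise and with dimension-dependent constants. Theorem 1 holds at every noise level and for every well-conditioned candidate factorization.

Our theorem has an analogue in clustering. For $r$-means, Cohen et al. [3] obtained a $(9+\epsilon)$-approximation in logarithmic dimension, and Makarychev, Makarychev and Razenshteyn [8] improved this to $1+\epsilon$. We borrow from [3] the idea of splitting the data into an optimal fit and a residual.

Several other ingredients have known sources. Lemma 3 is a variant of the factorizations behind the noncommutative Khintchine inequality [9]. Lombardi, Ma and Wright [10] use a similar strategy of factoring and then applying matrix concentration, in quantum query complexity. The trace estimate in Lemma 2 follows Buchholz [11]. Lemma 4 is in the spirit of the partitions of unity of Lee and Naor [12], and telescopes across scales as in [13].

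## 3 Compressed Tensor Factorization

This section fixes the notation, the projections and the algorithm.

**Notation.** We view $T$ as a family of slices $T_1,\dots,T_n\in\mathbb R^{m_1\times m_2}$, so that $PT$ has slices $\sum_iP_{ai}T_i$. All other matrix products act slice by slice. We write $T(x,y)=(x^\top T_iy)_i\in\mathbb R^n$. Columns of a matrix are denoted by the corresponding lower-case letter, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $\gamma$ denotes a sufficiently large absolute constant. Given a conditioning parameter $\kappa\ge1$, we write $x\lesssim y$ if $x\le O(\kappa^{O(1)})\,y$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

**Measurement Matrices.** A *Gaussian* projection has independent $N(0,1/d)$ entries. A *$p$-sparse* projection has independent symmetric entries in $\{0,\pm p^{-1/2}\}$, each non-zero with probability $p/d$. For $p\le d/2$, it is obtained by subtracting pairs of rows of a binary matrix with independent entries and $O(p)$ expected ones per column, and rescaling. The subtraction can be done after the data are measured.

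**Background on Compressive Sensing.** Let $\mathcal R(w)=\operatorname{argmin}\{\|x\|_1:Px=w\}$. If $P$ is Gaussian and $\gamma k\log(en/k)\le d\le n/2$, then with probability $1-e^{-\Omega(d)}$,
$$\|\mathcal R(Px+z)-x\|=O(\|z\|)\quad\text{for all $2k$-sparse $x$ and all } z\in\mathbb R^d. \tag{1}$$
This is due to Wojtaszczyk [14]; see also [15, Chapter 11]. Taking $z=-Px$ gives $\|x\|=O(\|Px\|)$ for such $x$.

**CP Tensor Decomposition.** A pair $(B,C)$ is *$\kappa$-conditioned* if both matrices have $r$ unit columns and $r$ singular values in $[1/\kappa,\kappa]$. We analyze Algorithm 2 of [1], restricted to such pairs.

> **Algorithm 1: Factorize-Recover**
>
> **Input:** the compressed tensor $PT$ and the projection $P$.
> 1. Compute a factorization $PT\approx[\tilde A,B,C]$ with $(B,C)$ $\kappa$-conditioned.
> 2. Set $\hat a_j=\mathcal R(\tilde a_j)$ for $1\le j\le r$.
>
> **Output:** $(\hat A,B,C)$.

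## 4 Theoretical Guarantees

We first analyze Step 1 on arbitrary tensors, and then the full algorithm on tensors with a sparse factor.

### 4.1 Arbitrary Tensors

Our goal is the inequality
$$(1-\epsilon)\,\mathrm{cost}_T(B,C)\le\mathrm{cost}_{PT}(B,C)\le(1+\epsilon)\,\mathrm{cost}_T(B,C). \tag{2}$$

**Theorem 1.** *Let $T\in\mathbb R^{n\times m_1\times m_2}$ be arbitrary, let $\kappa\ge1$ and $\epsilon,\eta\in(0,1/2]$, and let $P$ be Gaussian.*

*(a) If $d\ge\gamma\kappa^\gamma\epsilon^{-2}\log(r/\eta)$, then with probability at least $1-\eta$, (2) holds for all $\kappa$-conditioned pairs with $B^\top B=I$.*

*(b) If $d\ge(\kappa/\epsilon)^{\gamma\kappa^4}\log^9(r/\eta)$, then with probability at least $1-\eta$, (2) holds for all $\kappa$-conditioned pairs.*

Thus a pair that is $\alpha$-approximately optimal for $PT$ is $(1+O(\epsilon))\alpha$-approximately optimal for $T$. Because (2) is uniform, this remains true under any further constraints on $B$ and $C$, such as nonnegativity. The first factor is unrestricted: its columns may be nearly parallel or have very different lengths.

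When $B=C$ is square and orthogonal, the cost is the sum of the squared off-diagonal entries of the matrices $B^\top T_iB$. So any family of $r\times r$ matrices can be replaced by $O(\epsilon^{-2}\log r)$ random combinations without changing the joint diagonalization objective of any basis by more than a factor $1\pm\epsilon$.

*Proof sketch.* The pairs $(B,C)$ have far too many parameters for a union bound. Instead, we express the residual of every pair through $O(r)$ fixed families of matrices of the following kind.

**Definition 1.** *A family $F=(F_1,\dots,F_n)$ of matrices of the same shape is* tame *if $\sum_iF_iF_i^\top\preceq I$, $\sum_iF_i^\top F_i\preceq I$ and $\sum_i\|F_i\|_F^2\le r$.*

A projection of logarithmic dimension preserves, in operator norm, the products between tame families (Lemma 2). It therefore preserves inner products between tensors of the form $FZ$ or $ZF$, for all matrices $Z$ at once.

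Write $T=D+E$, where $D$ is the best fit in the class. The residual $E$ has no structure, but every tensor can be factored as $S_1F+FS_2$ with $F$ tame (Lemma 3). To handle $D$, we show that, at a cost of a factor $O(\kappa^{O(1)})$, any competing factorization can be made to use multiples of the first-mode factors of $D$. In suitable bases, each fiber of the difference then lies in one of $r^2$ fixed planes (Lemma 1). For orthonormal $B$, this proves the theorem row by row.

For general $B$, the change of basis mixes the rows. We then use a smooth partition of unity on the directions of the first-mode factors (Lemma 4). It splits the difference into two terms of the form $FZ$ or $ZF$, and a second-order term whose contributions are absolutely summable. The full proof is in Appendix A. ∎

The next proposition, proved in Appendix B, shows that neither the logarithm nor the conditioning can be removed. It applies even when $P$ is chosen with knowledge of $T$.

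**Proposition 1.** *(a) For $r^{-0.49}<\epsilon\le1/2$, there is a tensor for which (2) holds for all orthonormal $B=C$ only if $d=\Omega(\epsilon^{-2}\log r)$.*

*(b) For $\kappa\ge3$ and $\epsilon\le1/2$, there is a tensor for which (2) holds for all $\kappa$-conditioned pairs with $B^\top B=I$ only if $d>\min\{r,\kappa^2\}$.*

The distribution of $P$ enters the proof of Theorem 1 only through Lemma 2. Appendix C extends that lemma to sparse projections.

**Proposition 2.** *Both parts of Theorem 1 hold for a $p$-sparse projection, provided that $p$ is at least $\log^5(r/\eta)$ times the stated bound on $d$.*

### 4.2 Tensors with a Sparse Factor

**Theorem 2.** *Let $T=[A^*,B^*,C^*]+E$, where $(B^*,C^*)$ is $\kappa$-conditioned, $A^*$ has $k$-sparse columns, and $E$ is arbitrary. Let $P$ be Gaussian with $\gamma k\log(en/k)\le d\le n/2$. With probability $1-e^{-\Omega(d)}$, every possible output of Algorithm 1 satisfies*
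$$\|T-[\hat A,B,C]\|_F\lesssim\|E\|_F+\|PT-[\tilde A,B,C]\|_F .$$
*In particular, the error is $\lesssim\|E\|_F$ if Step 1 is solved to within a constant factor.*

Step 1 is not told about sparsity, and the decomposition need not be unique. The proof shows that any well-conditioned factorization that fits $PT$ has a first factor close to the projection of a sparse one.

*Proof.* With the stated probability, (1) holds and, by Gaussian concentration, $\|PE\|_F\le2\|E\|_F$. Let $D=[A^*,B^*,C^*]$, and let $\rho$ be the right-hand side of the claimed bound. Then $\|PD-[\tilde A,B,C]\|_F\le2\rho$.

Apply Lemma 1(ii) to $PD$. It gives a matrix $A'$, each of whose columns is a multiple of a column of $A^*$, with $\|PD-[PA',B,C]\|_F\lesssim\rho$. Let $N$ represent $D-[A',B,C]$ as in Lemma 1(i). Its fibers are $2k$-sparse, and $PN$ represents $PD-[PA',B,C]$. Hence
$$\|D-[A',B,C]\|_F\lesssim\|N\|_F\lesssim\|PN\|_F\lesssim\rho .$$
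Since $\|[M,B,C]\|_F\asymp\|M\|_F$ for every $M$, we also have $\|\tilde A-PA'\|_F\lesssim\rho$. Applying (1) to each column gives $\|\hat A-A'\|_F\lesssim\rho$, and the triangle inequality proves the bound. The last claim holds because $[PA^*,B^*,C^*]$ is feasible in Step 1. ∎

## 5 Discussion and Conclusion

We have shown that the rank does not limit how far a tensor can be compressed before it is factorized. The limit for matrices arises because all $r$ components can share one direction in the third mode. Once conditioning rules this out, CP decomposition behaves like clustering, and polylogarithmically many dimensions preserve its whole objective.

For fixed $\kappa$, the dimension in Theorem 1(a) is optimal. We do not know whether Theorem 1(b) holds with a single logarithm, or with polynomial dependence on $\kappa$. Our sparse projections have independent entries, whereas those of [1] have a fixed number of ones per column, and we have proved Theorem 2 only for Gaussian projections. Extending both theorems to the exact ensemble of [1] is left open.

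## A Proof of Theorem 1: Cost Preservation

We state four lemmas as they are needed and prove them in Section A.1.

Padding with zeros, assume $m_1=m_2=m$. For an $m\times r$ factor $B$, let $\bar B$ be the square matrix obtained by appending an orthonormal basis of the orthogonal complement of its column space. Its singular values still lie in $[1/\kappa,\kappa]$, and its columns are still written $b_j$. First-mode factors with index above $r$ are zero. Put $\Delta=P^\top P-I$ and
$$\langle X,Y\rangle_\Delta=\sum_{i,i'}\Delta_{ii'}\langle X_i,Y_{i'}\rangle .$$

**Lemma 1.** *Let $(B^*,C^*)$ and $(B,C)$ be $\kappa$-conditioned, and let $D=[A^*,B^*,C^*]$, with first mode of any dimension. Put $U=\bar B^{-1}\bar B^*$ and $V=\bar C^\top(\bar C^*)^{-\top}$.*

*(i) For every $A$, the tensor $X=D-[A,B,C]$ equals $\bar BN\bar C^{*\top}$ and $\bar B^*N'\bar C^\top$, where $N$ and $N'$ have fibers*
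$$N_{jl}=U_{jl}a_l^*-V_{jl}a_j,\qquad N'_{lj}=(V^{-1})_{lj}a_l^*-(U^{-1})_{lj}a_j .$$
*In particular, $\|X\|_F\asymp\|N\|_F\asymp\|N'\|_F$.*

*(ii) There is a matrix $A'$, with each $a'_j$ a multiple of some $a^*_{s(j)}$, $s(j)\le r$, such that $\|D-[A',B,C]\|_F^2\lesssim\mathrm{cost}_D(B,C)$.*

**Lemma 2.** *Let $F$ and $G$ be tame, let $\delta,\eta\in(0,1/2]$, and let $P$ be Gaussian with $d\ge\gamma\delta^{-2}\log(r/\eta)$. With probability at least $1-\eta$,*
$$\Big\|\sum_{i,i'}\Delta_{ii'}F_i\otimes G_{i'}\Big\|\le\delta\qquad\text{and}\qquad\Big\|\sum_{i,i'}\Delta_{ii'}F_i^\top G_{i'}\Big\|\le\delta. \tag{3}$$
*Here $\otimes$ is the Kronecker product, and the second inequality applies whenever the product is defined.*

**Lemma 3.** *Every tensor $E$ can be written as $S_1F+FS_2$, where $F$ is tame, $S_1$ and $S_2$ are symmetric, and $\|QS_1\|_F,\|QS_2\|_F\le3\|E\|_F$ for every orthogonal projector $Q$ of rank at most $2r$.*

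**The good event.** The class of pairs in each part of the theorem is compact. Let $(B^*,C^*)$ minimize $\mathrm{cost}_T$ over it, let $D=[A^*,B^*,C^*]$ be the corresponding best fit, and let $E=T-D$.

For $s,l\le r$, choose a unit vector $\theta_s$ of which $a_s^*$ is a multiple. Let $u_{sl}$ be the normalized component of $\theta_l$ orthogonal to $\theta_s$, or zero if that component vanishes. Let $J^s_i=\mathrm{diag}\big((u_{sl})_i\big)_{l\le r}$, so that $\sum_i(J_i^s)^2\preceq I$. Let $\mathcal L$ consist of the following tame families and their transposes:

- the family $F$ given by Lemma 3 for $E$, and the column vectors $\mathrm{vec}(E_i)/\|E\|_F$ if $E\ne0$;
- for each $s$, the families $J^sC^{*\top}/\kappa$ and $B^*J^s/\kappa$, and $\theta_s$ viewed as a family of $1\times1$ matrices;
- in part (b), two more families $F^L$ and $F^R$, defined below.

These $O(r)$ families do not depend on $P$. By Lemma 2 and a union bound, (3) holds for all pairs from $\mathcal L$ with probability $1-\eta$, once $d$ is a large enough multiple of $\delta^{-2}\log(r/\eta)$. We assume this event, and the rest of the proof is deterministic. We also add the families $\theta_sI_m$ to $\mathcal L$. For these, both inequalities in (3) follow from the first inequality for $\theta_s$.

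Let $\|v\|_{\mathcal L}$ be the infimum of $\sum_t\|x_t\|\|y_t\|$ over all representations $v=\sum_tG^{(t)}(x_t,y_t)$ with $G^{(t)}\in\mathcal L$. The first inequality in (3) gives
$$|v^\top\Delta v'|\le\delta\|v\|_{\mathcal L}\|v'\|_{\mathcal L},\qquad\Big\|\sum_i(\Delta v)_iG_i\Big\|\le\delta\|v\|_{\mathcal L}\quad(G\in\mathcal L). \tag{4}$$
We have $\|\theta_s\|_{\mathcal L}\le1$ and $\|u_{sl}\|_{\mathcal L}\le\kappa^2$. Hence $\|v\|_{\mathcal L}\lesssim\|v\|$ whenever $v$ lies in the span of two of the $\theta_s$.

**Reduction to two estimates.** Fix any pair $(B,C)$ in the class, and let $\rho^2=\mathrm{cost}_T(B,C)$. By optimality $\|E\|_F\le\rho$, so $\mathrm{cost}_D(B,C)\le4\rho^2$. Take $A'$ from Lemma 1(ii), and set
$$X=D-[A',B,C],\qquad Y=X+E,\qquad y_j=Y(b_j,c_j)\quad(j\le r).$$
Let $N$ and $N'$ represent $X$ as in Lemma 1(i). The tensors $X,Y,N,N'$ all have Frobenius norm $\lesssim\rho$.

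The slices of $T-Y$ lie in the span of the $r$ matrices $b_jc_j^\top$. The Gram matrix $\Gamma$ of these matrices is the entrywise product of $B^\top B$ and $C^\top C$. Projecting the slices of $Y$ off this span gives
$$\mathrm{cost}_{PT}(B,C)-\mathrm{cost}_T(B,C)=\langle Y,Y\rangle_\Delta-\sum_{j,l\le r}(\Gamma^{-1})_{jl}\,y_j^\top\Delta y_l. \tag{5}$$

Let $Q_1$ project onto the span of the columns of $B$ and $B^*$, and let $Q_2$ do the same for $C$ and $C^*$. Put $Z_1=Q_1S_1$, $Z_2=S_2Q_2$ and $E'=Z_1F+FZ_2$. Then $\|Z_1\|_F,\|Z_2\|_F\le3\rho$. Since $Q_1E'Q_2=Q_1EQ_2$ and $X=Q_1XQ_2$,
$$\langle Y,Y\rangle_\Delta=\langle E,E\rangle_\Delta+\langle X,X+2E'\rangle_\Delta,\qquad y_j=(X+E')(b_j,c_j).$$
By (3), $|\langle E,E\rangle_\Delta|\le\delta\rho^2$. Writing $\ell=\log(2r)$, we will prove
$$|\langle X,X+2E'\rangle_\Delta|\lesssim\delta\Lambda\rho^2,\qquad\sum_{j\le r}\|y_j\|_{\mathcal L}^2\lesssim\Lambda\rho^2, \tag{6}$$
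with $\Lambda=1$ in part (a) and $\Lambda=\ell^4$ in part (b).

**Proof of part (a).** Here $\bar B$ is orthogonal. Fix $j\le m$ and let $s=s(j)$, with $s$ arbitrary if $j>r$. Each fiber $N_{jl}$ is a combination of the orthogonal vectors $\theta_s$ and $u_{sl}$, and of $\theta_s$ alone if $l>r$. Therefore
$$b_j^\top X=x_j^\top(\theta_sI)+z_j^\top(J^sC^{*\top}/\kappa),\qquad\sum_j\big(\|x_j\|^2+\|z_j\|^2\big)\lesssim\rho^2. \tag{7}$$
The second inequality in (3) gives $|\langle x^\top G,z^\top G'\rangle_\Delta|\le\delta\|x\|\|z\|$ for $G,G'\in\mathcal L$. By (7) and Cauchy–Schwarz,
$$|\langle X,X+2Z_1F\rangle_\Delta|\le\sum_j\big|\langle b_j^\top X,\ b_j^\top X+2(b_j^\top Z_1)F\rangle_\Delta\big|\lesssim\delta\rho^2 .$$

Let $\hat c_j$ be the columns of $\bar C^{-\top}$. Using $N'$ in place of $N$, we get $X\hat c_j=(\theta_sI)x'_j+(B^*J^s/\kappa)z'_j$, with the same bound on the coefficients as in (7). Since $\sum_jc_j\hat c_j^\top=I$,
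$$|\langle X,FZ_2\rangle_\Delta|\le\sum_j\big|\langle X\hat c_j,\,FZ_2c_j\rangle_\Delta\big|\lesssim\delta\rho^2 .$$
Finally, $\|y_j\|_{\mathcal L}\le\|x_j\|+\|z_j\|+\|Z_1^\top b_j\|+\|Z_2c_j\|$. This proves (6) with $\Lambda=1$.

Since $\Gamma=I$, it follows from (4) and (6) that (5) has absolute value $\lesssim\delta\rho^2$. Taking $\delta=\epsilon/O(\kappa^{O(1)})$ proves part (a). ∎

**Proof of part (b).** We use the following partition of unity.

**Lemma 4.** *Given unit vectors $\theta_1,\dots,\theta_r$, there is a measure space $\Omega$ with the following data. For each $\omega\in\Omega$ there is a unit vector $v_\omega$ in the span of two of the $\theta_s$, and there are real functions $g_\omega,\phi_\omega$ on $\{1,\dots,r\}$ with $|\phi_\omega|\le1$. Writing $\psi_\omega=g_\omega\phi_\omega$, for all $x,y\le r$ we have*
$$\theta_x\theta_x^\top=\int g_\omega(x)^2\phi_\omega(x)\,v_\omega v_\omega^\top,\qquad\int g_\omega(x)^2=O(\ell),$$
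$$\int\big(\psi_\omega(x)-\psi_\omega(y)\big)^2+\int\big(g_\omega(x)-g_\omega(y)\big)^2\phi_\omega(y)^2=O(\ell^3)\sin^2\angle(\theta_x,\theta_y).$$

*Step 1: decomposing $X$.* With $^+$ denoting the pseudoinverse, define
$$L_\omega=B^*\mathrm{diag}(g_\omega(l))B^{*+},\qquad R_\omega^\top=C^*\mathrm{diag}(g_\omega(l))C^{*+},$$
$$D_\omega=B^*\mathrm{diag}\big(\phi_\omega(l)\langle v_\omega,a_l^*\rangle\big)C^{*\top}.$$
Define $L'_\omega,R'_\omega,D'_\omega$ in the same way from $B$, $C$ and $a'_j$, evaluating $g_\omega$ and $\phi_\omega$ at $s(j)$. We drop the subscript $\omega$ when it is clear. The identity in Lemma 4 gives $X=\int v\otimes(LDR-L'D'R')$. Put
$$\tilde L=L-L',\quad\tilde R=R'-R,\quad M=DR-D'R',\quad M'=\tilde LD',\quad M''=D'\tilde R .$$
Then $X=X^{(1)}+X^{(2)}+X^{(3)}$, where
$$X^{(1)}=\int v\otimes LM,\qquad X^{(2)}=\int v\otimes M'R,\qquad X^{(3)}=\int v\otimes M'\tilde R=\int v\otimes\tilde LM''.$$

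*Step 2: sizes of the factors.* We have $LL^\top\preceq\kappa^2B^*\mathrm{diag}(g(l)^2)B^{*\top}$, and similarly for $L'$, $R^\top$ and $R'^\top$. Therefore
$$\Big\|\int LL^\top\Big\|,\ \Big\|\int\tilde L\tilde L^\top\Big\|,\ \Big\|\int R^\top R\Big\|,\ \Big\|\int\tilde R^\top\tilde R\Big\|\ \lesssim\ \ell. \tag{8}$$
We claim that also
$$\int\big(\|M\|_F^2+\|M'\|_F^2+\|M''\|_F^2\big)\lesssim\ell^3\rho^2. \tag{9}$$

Fix $j,l\le r$ and write $s=s(j)$, $\alpha=U_{jl}a_l^*$ and $\alpha'=V_{jl}a_j'$. Then $N_{jl}=\alpha-\alpha'$, so $\|\alpha'\|\sin\angle(\theta_l,\theta_s)\le\|N_{jl}\|$. The $(j,l)$ entries of $\bar B^{-1}M(\bar C^*)^{-\top}$ and $\bar B^{-1}M''(\bar C^*)^{-\top}$ are, respectively,
$$\psi(l)\langle v,N_{jl}\rangle+\big(\psi(l)-\psi(s)\big)\langle v,\alpha'\rangle\qquad\text{and}\qquad\big(g(s)-g(l)\big)\phi(s)\langle v,\alpha'\rangle .$$
By Lemma 4, their squares integrate to $O(\ell^3)\|N_{jl}\|^2$.

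If $j>r$ or $l>r$, then $\alpha'$ or $\alpha$ vanishes. Each entry is then at most $|g(x)|\,\|N_{jl}\|$ in absolute value for some fixed $x$, and the same bound holds. Summing over $j,l$ proves (9) for $M$ and $M''$. The bound for $M'$ is the transpose of the argument for $M''$, with $N'$ in place of $N$.

*Step 3: the first two terms.* Define $\mathbf L_i:L^2(\Omega;\mathbb R^m)\to\mathbb R^m$ by $\mathbf L_if=\int(v_\omega)_iL_\omega f_\omega$. These operators depend only on $T$. They have finite rank, so we may regard them as matrices. The matrix $\sum_i\mathbf L_i\mathbf L_i^\top=\int LL^\top$ has rank at most $r$ and norm $\lesssim\ell$. By Cauchy–Schwarz,
$$\sum_i\|\mathbf L_if\|^2\le\kappa^2\sum_{l\le r}\Big\|\int v_\omega\,g_\omega(l)\,(B^{*+}f_\omega)_l\Big\|^2\lesssim\ell\,\|f\|^2 .$$
Dividing $\mathbf L$ by $O(\kappa^2\sqrt\ell)$ therefore gives a tame family, which is our $F^L$. By (9), $X^{(1)}=F^LZ$ with $\|Z\|_F\lesssim\ell^2\rho$. The transposed construction gives $F^R$ and $X^{(2)}=Z'F^R$, with the same bound on $Z'$.

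*Step 4: proof of (6).* Apart from $X^{(3)}$, every summand of $X$ and $E'$ now has the form $GZ$ or $ZG$, with $G\in\mathcal L$ and $\|Z\|_F\lesssim\ell^2\rho$. We bound the $\Delta$-inner product of each pair of summands.

- For two summands of the same form, the second inequality in (3) gives the bound $\delta\|Z\|_F\|Z'\|_F$.
- For two summands of opposite forms, $\langle GZ,Z'G'\rangle_\Delta=\big\langle Z,\sum\Delta_{ii'}G_i^\top Z'G'_{i'}\big\rangle$. The first inequality in (3) gives the same bound.
- By (4), (8) and (9),
$$|\langle GZ,X^{(3)}\rangle_\Delta|\lesssim\delta\int\|M'\|_F\|\tilde RZ^\top\|_F\lesssim\delta\ell^2\rho\|Z\|_F .$$
The case of $ZG$ is symmetric, using the other expression for $X^{(3)}$.
- Using both expressions for $X^{(3)}$, followed by Cauchy–Schwarz, (8) and (9),
$$|\langle X^{(3)},X^{(3)}\rangle_\Delta|\lesssim\delta\iint\big|\langle\tilde L_\omega M''_\omega,\,M'_{\omega'}\tilde R_{\omega'}\rangle\big|\le\delta\iint\|M''_\omega\tilde R_{\omega'}^\top\|_F\,\|\tilde L_\omega^\top M'_{\omega'}\|_F\lesssim\delta\ell^4\rho^2 .$$

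This proves the first estimate in (6). For the second, $\|(GZ)(b_j,c_j)\|_{\mathcal L}\le\|Zc_j\|$ and $\|(ZG)(b_j,c_j)\|_{\mathcal L}\le\|Z^\top b_j\|$, while
$$\|X^{(3)}(b_j,c_j)\|_{\mathcal L}^2\lesssim\Big(\int\|\tilde L^\top b_j\|\,\|M''c_j\|\Big)^2\lesssim\ell\int\|M''c_j\|^2 .$$
Summing the squares over $j$ gives $\lesssim\ell^4\rho^2$.

*Step 5: inverting $\Gamma$.* By the Schur product theorem, the spectrum of $\Gamma$ lies in $[\kappa^{-2},\kappa^2]$. Its $j$th absolute row sum is at most $\|B^\top b_j\|\|C^\top c_j\|\le\kappa^2$. So the symmetric matrix
$$\Gamma_q=\kappa^{-2}\sum_{t=0}^{q-1}(I-\Gamma/\kappa^2)^t$$
has absolute row sums at most $2^q$, and $\|\Gamma^{-1}-\Gamma_q\|\le\kappa^2e^{-q/\kappa^4}$. By (4) and (6),
$$\Big|\sum_{j,l}(\Gamma_q)_{jl}\,y_j^\top\Delta y_l\Big|\le\delta\,2^q\sum_j\|y_j\|_{\mathcal L}^2\lesssim\delta\,2^q\ell^4\rho^2 .$$
The contribution of $\Gamma^{-1}-\Gamma_q$ to (5) is at most its operator norm times
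$$\sum_j\big(\|Py_j\|^2+\|y_j\|^2\big)\le\sum_j\big(2\|y_j\|^2+\delta\|y_j\|_{\mathcal L}^2\big)\lesssim(1+\delta\ell^4)\rho^2,$$
where we used $\sum_j\|y_j\|^2\le\|\Gamma\|\,\|Y\|_F^2$.

Altogether, (5) has absolute value $\lesssim(\delta2^q\ell^4+e^{-q/\kappa^4})\rho^2$. This is at most $\epsilon\rho^2$ for suitable $q=O(\kappa^4\log(\kappa/\epsilon))$ and $\delta=(\epsilon/\kappa)^{O(\kappa^4)}\ell^{-4}$. Since $\ell\le\log(r/\eta)$, the bound on $d$ in part (b) permits this $\delta$. ∎

### A.1 Additional Proofs for Cost Preservation

**Proof of Lemma 1.** For (i), write the two tensors as $\bar B^*\mathrm{diag}(a^*_l)\bar C^{*\top}$ and $\bar B\,\mathrm{diag}(a_j)\bar C^\top$, and substitute $\bar B^*=\bar BU$ and $\bar C^\top=V\bar C^{*\top}$.

For (ii), fix $j\le r$ and let $f(a)=\sum_l\|U_{jl}a_l^*-V_{jl}a\|^2$. Apart from a nonnegative additive constant, $f(a)$ is the sum of squared distances from $a$ to the points $(U_{jl}/V_{jl})a_l^*$, with weights $V_{jl}^2$, over those $l$ with $V_{jl}\ne0$. Such $l$ exist because $V$ is invertible. If one of these points is drawn with probability proportional to its weight, the expected sum is twice the sum at the weighted mean. So some point $a'_j$ among them has $f(a_j')\le2\min f$. Sum over $j$ and apply (i). ∎

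**Proof of Lemma 2.** After padding with zero rows, put
$$H_i=\frac12\begin{pmatrix}0&F_i&G_i\\F_i^\top&0&0\\G_i^\top&0&0\end{pmatrix},\qquad\Sigma=\sum_iH_i^2 .$$
Then $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le r$. The matrices in (3) are four times submatrices of the symmetric matrices $\sum\Delta_{ii'}H_i\otimes H_{i'}$ and $\sum\Delta_{ii'}H_iH_{i'}$. Let $W$ be either of these two.

We first bound traces of words. Consider $H_{i_1}\cdots H_{i_h}$ with $h\ge2$, where the positions are partitioned into blocks that share an index. Sum over the indices of some blocks, each of size at least two, and leave the other indices free. We claim that the resulting array of traces has Euclidean norm at most $\operatorname{tr}\Sigma$.

To see this, apply the word to a unit vector $x$ from right to left. Keep a tensor factor $\mathbb R^n$ for each index that has appeared and has not yet been summed. Each letter acts as one of the maps
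$$w\mapsto(H_iw)_i,\qquad(w_i)_i\mapsto(H_iw_i)_i,\qquad(w_i)_i\mapsto\sum_iH_iw_i,$$
tensored with an identity. All three are contractions. The first letter applied to $x$, and the last letter followed by $x^\top$, each have norm at most $(x^\top\Sigma x)^{1/2}$. Summing over $x$ in an orthonormal basis proves the claim.

For independent, identically distributed entries of mean zero and variance $1/d$, the moment–cumulant formula gives
$$\mathbb E\prod_{u=1}^{2t}\Delta_{i_{2u-1}i_{2u}}=\sum_\pi w_\pi\,\mathbf 1\{i\text{ is constant on each block of }\pi\}.$$
Here $\pi$ ranges over partitions of $\{1,\dots,4t\}$ with no singleton and no block $\{2u-1,2u\}$. The weight $w_\pi$ is a power of $d$, counting the compatible choices of rows, times the product over blocks of the entry cumulant of that block's size. It does not depend on $n$.

By the claim, each $\pi$ contributes at most $r^2|w_\pi|$ to $\mathbb E\operatorname{tr}W^{2t}$. In the Kronecker case the trace is a product of two traces, and we apply Cauchy–Schwarz over the indices that they share. Thus
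$$\mathbb E\|W\|^{2t}\le r^2\sum_\pi|w_\pi|. \tag{10}$$
For Gaussian entries all the weights are nonnegative. The case $n=1$ then shows that $\sum_\pi w_\pi=\mathbb E(\chi_d^2/d-1)^{2t}$, which is $O(t/d)^t$ for $t\le d$. Markov's inequality with $t=\lceil\log(r^2/\eta)\rceil$ completes the proof. ∎

**Proof of Lemma 3.** Assume $E\ne0$, and let $\tau=\|E\|_F/\sqrt r$. For symmetric $S_1,S_2\succeq\tau I$, the map $\mathcal S(Z)=S_1Z+ZS_2$ is self-adjoint with eigenvalues at least $2\tau$. Choose $S_1,S_2\succeq\tau I$ to minimize
$$\sum_i\langle E_i,\mathcal S^{-1}E_i\rangle+\operatorname{tr}S_1+\operatorname{tr}S_2 .$$
The minimum exists because the sublevel sets are compact. Let $F_i=\mathcal S^{-1}E_i$. Then $E=S_1F+FS_2$ and $\sum_i\|F_i\|_F^2\le r/4$.

The gradient of the objective in $S_1$ is $K=I-\sum_iF_iF_i^\top$. Every positive semidefinite direction is feasible, so $K\succeq0$. With $S=S_1-\tau I$, both directions $\pm S$ are feasible, so $\operatorname{tr}(KS)=0$ and hence $KS=0$. Therefore
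$$\|S\|_F^2=\sum_i\|SF_i\|_F^2\le\sum_i\|S_1F_i+F_iS_2\|_F^2=\|E\|_F^2,$$
where the inequality holds entry by entry in the eigenbases of $S_1$ and $S_2$. It follows that $\|QS_1\|_F\le\tau\sqrt{2r}+\|E\|_F\le3\|E\|_F$. The same argument for $S_2$ gives $\sum_iF_i^\top F_i\preceq I$ and the bound on $QS_2$. ∎

**Proof of Lemma 4.** Regard $z_s=\theta_s\theta_s^\top$ as unit vectors for the Frobenius norm, which we write as $|\cdot|$ in this proof. Then $|z_x-z_y|=\sqrt2\sin\angle(\theta_x,\theta_y)$. For a point $z$ and $\beta\ge0$, let
$$d_s=|z-z_s|,\qquad\mathcal Z=\sum_se^{-\beta d_s^2},\qquad p_s=\frac{e^{-\beta d_s^2}}{\mathcal Z},\qquad\mu=\sum_sp_sz_s,\qquad\nu_q=\sum_sp_sd_s^{2q}.$$

Let $\beta_0\le1/\min_sd_s^2$, which allows $\beta_0=\infty$ when $z$ is one of the $z_s$. We claim that
$$\int_0^{\beta_0}\beta^{q-1}\nu_q\,d\beta=O(\ell^q)\qquad(q=1,2,3). \tag{11}$$
On this range $1/e\le\mathcal Z\le r$. The case $q=1$ follows from $\nu_1=-\partial_\beta\log\mathcal Z$. For larger $q$, the terms with $\beta d_s^2\le2\ell$ contribute at most $(2\ell)^{q-1}\int\nu_1$. The other terms contribute at most $er\int_{2\ell}^\infty u^{q-1}e^{-u}du=O(1)$.

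Let $\omega=(\beta,s,t)$ range over $\beta\ge0$ and ordered pairs with $z_s\ne z_t$, with Lebesgue measure times counting measure. Define
$$W_\omega=\frac{z_s-z_t}{|z_s-z_t|},\qquad g_\omega(z)=\sqrt{p_sp_t}\,|z_s-z_t|,\qquad\phi_\omega(z)=\langle z,W_\omega\rangle .$$
Since $d_s^2-d_t^2=-2\langle z,z_s-z_t\rangle$,
$$\partial_\beta\mu=-\frac12\sum_{s,t}p_sp_t(z_s-z_t)(d_s^2-d_t^2)=\sum_{s,t}g_\omega^2\phi_\omega W_\omega .$$
For $z=z_x$, the mean $\mu$ moves from $\frac1r\sum_sz_s$ to $z_x$ as $\beta$ goes from $0$ to $\infty$. Hence
$$z_x=\frac1r\sum_sz_s+\int g_\omega(z_x)^2\phi_\omega(z_x)W_\omega. \tag{12}$$
Also $\sum_{s,t}g_\omega^2\le4\nu_1$, so $\int g_\omega(z_x)^2=O(\ell)$ by (11).

Next let $h=|z_x-z_y|$, which we may assume is positive, and let $\psi_\omega=g_\omega\phi_\omega$. Since $W_\omega$ is orthogonal to $z_s+z_t$, we have $|\phi_\omega|\le(d_s+d_t)/2$. We treat two ranges of $\beta$.

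For $\beta\ge h^{-2}$, we have $\sum_{s,t}\psi_\omega^2=O(\nu_2)=O(h^2\beta\nu_2)$. At both $z_x$ and $z_y$, this integrates to $O(h^2\ell^2)$ by (11).

For $\beta\le h^{-2}$, we use $\nabla_zg_\omega=\beta g_\omega(z_s+z_t-2\mu)$, together with $|z-\mu|^2\le\nu_1$ and $\nu_1\nu_2\le\nu_3$. These give
$$\sum_{s,t}|\nabla_z\psi_\omega|^2=O(\nu_1+\beta^2\nu_3).$$
At every point of the segment from $z_x$ to $z_y$, (11) applies with $\beta_0=h^{-2}$, so this expression integrates over $\beta$ to $O(\ell^3)$. Applying Cauchy–Schwarz along the segment and adding the two ranges,
$$\int\big(\psi_\omega(z_x)-\psi_\omega(z_y)\big)^2=O(\ell^3h^2).$$
The quantity $(g_\omega(z_x)-g_\omega(z_y))\phi_\omega(z_y)$ differs from $\psi_\omega(z_x)-\psi_\omega(z_y)$ by at most $h\,g_\omega(z_x)$, so it obeys the same bound.

It remains to put (12) in the stated form. Each $W_\omega$ has rank two, trace zero and unit norm. It therefore equals $(v_+v_+^\top-v_-v_-^\top)/\sqrt2$ for unit vectors $v_\pm\in\mathrm{span}(\theta_s,\theta_t)$. Replace $\omega$ by two points, one for each sign, and absorb $\pm1/\sqrt2$ into $\phi_\omega$. For the first term of (12), add $r$ points of unit mass with $v=\theta_s$, $g\equiv r^{-1/2}$ and $\phi\equiv1$. ∎

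## B Proof of Proposition 1: Lower Bounds

(a) Larsen and Nelson [16] show that for $\epsilon$ in this range there are points $a_1,\dots,a_r\in\mathbb R^r$ such that any map into $\mathbb R^d$ preserving their squared distances up to $1\pm\epsilon$ has $d=\Omega(\epsilon^{-2}\log r)$. Let $T=\sum_la_l\otimes e_l\otimes e_l$. Let $B=C$ be the identity with columns $e_s,e_t$ replaced by $(e_s\pm e_t)/\sqrt2$. Then
$$\mathrm{cost}_T(B,C)=\tfrac12\|a_s-a_t\|^2,\qquad\mathrm{cost}_{PT}(B,C)=\tfrac12\|Pa_s-Pa_t\|^2 .$$
So (2) forces $P$ to be such a map.

(b) Let $n=m_1=4r$, let $f_0,\dots,f_r$ be an orthonormal basis of $\mathbb R^{r+1}$, and let $T_i=e_if_0^\top$. The slices are orthonormal, so every pair has $\mathrm{cost}_T\ge n-r=3n/4$.

Suppose that (2) holds with $d\le\min\{r,\kappa^2\}$. Choose an orthonormal $B$ such that the span of its first $d$ columns contains the rows of $P$. With $c_j=f_j$, the two costs in (2) are $n$ and $\|P\|_F^2$, so $\|P\|_F^2\le3n/2$.

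Now replace $c_j$ by $\sqrt{1-\kappa^{-2}}\,f_0+\kappa^{-1}f_j$ for $j\le d$. The eigenvalues of $C^\top C$ lie in $[\kappa^{-2},d]$, so the pair is $\kappa$-conditioned. Its compressed cost is $\kappa^{-2}\|P\|_F^2\le n/6$, whereas (2) requires at least $3n/8$. ∎

## C Proof of Proposition 2: Sparse Projections

It suffices to prove Lemma 2 for a $p$-sparse projection with $p\ge\gamma\delta^{-2}\log^6(r/\eta)$. Inequality (10) still holds, so we only need to bound $\sum_\pi|w_\pi|$.

Let $q=p/d$. The variable $\sqrt p\,P_{11}$ has cumulant generating function $\log(1+q(\cosh z-1))$, whose modulus is at most $q$ on the complex unit disc. Its odd cumulants vanish, and by Cauchy's estimate its $s$th cumulant is at most $q\,s!$ in absolute value.

Let $\xi$ be a sum of a Poisson$(q)$ number of independent standard Laplace variables. Its odd cumulants vanish and its even cumulants equal $q\,s!$. Comparing the expansions term by term, with independent copies $\xi_a$,
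$$\sum_\pi|w_\pi|\le\mathbb E\Big(\frac1p\sum_{a=1}^d(\xi_a^2-\mathbb E\xi^2)\Big)^{2t}.$$
Since $\mathbb E\cosh(\xi/2)-1=e^{q/3}-1\le q$, we have $\mathbb E\xi^s\le q\,2^ss!$ for even $s\ge2$.

Rosenthal's inequality [17] states that, for independent centered variables $X_a$ and $s\ge2$,
$$\Big\|\sum_aX_a\Big\|_{L^s}\le O(s)\max\Big\{\Big(\sum_a\mathbb EX_a^2\Big)^{1/2},\ \Big(\sum_a\mathbb E|X_a|^s\Big)^{1/s}\Big\}.$$
With $s=2t$, it gives $\sum_\pi|w_\pi|\le O(t^3/\sqrt p)^{2t}$. Markov's inequality with $t=\lceil\log(r^2/\eta)\rceil$ completes the proof. ∎
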